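# Multiple-Source Adaptation via Dual Training: Sharp Constants and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each of $k$ source domains comes with a predictor of loss at most $\varepsilon$. Mansour, Mohri and Rostamizadeh showed in 2008 that a single distribution-weighted combination of these predictors has loss at most $\varepsilon+\delta$ on every mixture of the sources. Their proof uses Brouwer's theorem, and later algorithms for finding the combination only guarantee local convergence. We settle the complexity of this problem: it is PPAD-complete for the squared, absolute and cross-entropy losses. We also show that a relaxed guarantee is tractable, by treating the combination weights as Lagrange multipliers of a convex problem. For the squared loss, dual training reaches loss arbitrarily close to $4\varepsilon$ in $O(k)$ updates without using labels, and no label-free method has a smaller constant. With labels, it reaches $(p/(p-1))^p\varepsilon$ for $p$-th power losses and $\varepsilon(1+\log(1/\varepsilon))$ for every convex loss bounded by one. Both rates are sharp for the algorithm.

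## 1 Introduction

Predictors are often trained on separate domains and then deployed on an unknown mixture of those domains. Multiple-source adaptation asks how to combine them without retraining. A fixed convex combination can fail even when each predictor is perfect on its own domain. Mansour, Mohri and Rostamizadeh [2] therefore introduced the *distribution-weighted rule*, which weights predictor $i$ at input $x$ in proportion to $z_iD_i(x)$, where $D_i$ is the density of source $i$. They proved that one vector $z$ works for all mixtures at once.

Their proof does not provide an efficient way to find $z$. Hoffman, Mohri and Zhang [4] and Cortes, Mohri, Suresh and Zhang [5] compute it by difference-of-convex programming, with no guarantee of reaching a global solution. Uniform weights guarantee loss $k\varepsilon$. To our knowledge, it has remained open whether $z$ can be found in polynomial time, even up to a factor independent of $k$.

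Our starting point is the constrained diffusion model of Khalafi, Ding and Ribeiro [1]. They constrain a model to be close to several data distributions and show that the Lagrangian is minimized by a mixture whose weights are the dual variables. The score of a mixture is exactly the distribution-weighted combination of the component scores. Replacing the scores by arbitrary predictors turns $z$ into the multiplier of a convex problem. We obtain three results.

- **(i) Adaptation without labels.** For the squared loss, dual training finds a single rule with loss arbitrarily close to $4\varepsilon$. The bound holds for all mixtures and all target functions consistent with the sources. The constant $4$ is optimal among all predictors. The existence argument of [2] gives $9\varepsilon$ in this setting.
- **(ii) General losses.** With labels, the same algorithm gives guarantees independent of $k$ for power losses and for all bounded convex losses. Below these thresholds it can run forever.
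- **(iii) Hardness.** Attaining the guarantee $\varepsilon+\delta$ of [2] is PPAD-complete, already for inverse polynomial $\delta$. Under the PCP-for-PPAD conjecture, it is hard for a constant $\delta$.

**Related work.** The theory of [2] was extended to targets outside the convex hull of the sources in [3], to stochastic labels in [4], and to weights estimated by a domain classifier in [5]. Like these works, we seek a single rule, described by $k$ numbers. A mixture of many rules is an easier object. It can be obtained from labels by the minimax argument in [2] and multiplicative weights [7]. The recent work [6] also enlarges the search space, to general gating functions.

That means minimize Bregman losses is classical [8]. The duality between minimax prediction and mixtures appears in [9, 10] as well as [1]. Here the source predictors are imperfect, and we need the last iterate to satisfy every constraint. We achieve this by raising only violated multipliers, in the manner of ascending-price auctions [11]. Our inequalities for general losses come from the proofs of the Hardy and Doob inequalities [12, 13].

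For a linear loss, adaptation is a market-clearing problem in which sources are goods, $z$ is a price vector, and inputs are agents with Leontief utilities. Our reduction is inspired by the encoding of games in such economies by Codenotti et al. [14]. It must also handle bounded predictions, curved losses and the smoothing used in [2, 4].

## 2 Preliminaries

We describe the setting in Section 2.1 and the combining rule in Section 2.2.

### 2.1 Sources and losses

Let $D_1,\dots,D_k$ be probability densities on a measure space $\mathcal X$, with $\sum_iD_i>0$ everywhere. Let $f$ be a target function and let $\ell(t,y)\ge0$ be convex in $t\in\mathbb R^d$. The loss of a predictor $h$ on source $i$ is
$$L_i(h):=\int \ell(h(x),f(x))\,D_i(x)\,dx .$$
Its worst loss over mixtures of the sources is $\max_iL_i(h)$. Random labels with a common conditional law are covered by regarding the label as a part of $x$ that predictors ignore. We write $\|h\|_i^2:=\int\|h\|^2D_i$, use natural logarithms, and set $0\cdot\infty=0$.

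**Assumption 1 (Accurate sources).** We are given $\varepsilon>0$ and predictors $h_1,\dots,h_k$ with $L_i(h_i)\le\varepsilon$ for all $i$.

A target $f$ is *consistent* if Assumption 1 holds for it.

### 2.2 The distribution-weighted rule

For $z\in(0,\infty)^k$, define
$$D_z:=\sum_i z_iD_i,\qquad h_z:=\sum_i\frac{z_iD_i}{D_z}\,h_i .$$
The rule is unchanged when $z$ is rescaled. Jensen's inequality gives
$$\sum_i z_iL_i(h_z)=\int \ell(h_z,f)D_z\le\sum_i z_iL_i(h_i)\le\varepsilon\|z\|_1. \tag{1}$$
This controls an average of the losses, whereas adaptation requires their maximum.

The works [2, 4] also allow a smoothed rule. For $z$ in the probability simplex, $\eta\geq0$, and the uniform distribution $U$ on a finite $\mathcal X$, it is
$$h_z^\eta:=\sum_i\frac{z_iD_i+\eta U/k}{D_z+\eta U}\,h_i,$$
provided the denominator is positive. Our algorithm needs no smoothing, and our hardness result permits it.

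## 3 Adaptation as a constrained problem

We derive the dual problem in Section 3.1 and choose its constraints in Section 3.2.

### 3.1 The constrained problem and its dual

Let $K$ be a convex set. Call $S:K\times K\to[0,\infty]$ *mean-consistent* if $\sum_iw_iS(u,a_i)$ is minimized at $u=\sum_iw_ia_i$, for every probability vector $w$ and all $a_1,\dots,a_k\in K$.

Given such an $S$, reference functions $a_i:\mathcal X\to K$ and a level $b>0$, consider
$$\text{find } u:\mathcal X\to K\quad\text{subject to}\quad C_i(u):=\int S(u,a_i)D_i\le b\quad\text{for } i=1,\dots,k. \tag{FEAS}$$
Its Lagrangian and dual function are
$$\mathcal L(u,z):=\sum_iz_i\,(C_i(u)-b),\qquad g(z):=\inf_u\mathcal L(u,z).$$
Let $a_z:=\sum_iz_iD_ia_i/D_z$.

**Lemma 1 (Optimal Lagrangian solution).** *Let (FEAS) be feasible. For every $z\in(0,\infty)^k$, the function $a_z$ minimizes $\mathcal L(\cdot,z)$, and $-b\|z\|_1\le g(z)\le0$. If $z'$ is obtained by increasing coordinate $i$ of $z$, then*
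$$g(z')\ge g(z)+(z_i'-z_i)\,(C_i(a_{z'})-b).$$

The proof is in Appendix A.1. Lemma 1 is the mixture principle of [1], stated for arbitrary reference functions. Raising the multiplier of a violated constraint increases the dual function, and feasibility limits the total increase.

### 3.2 Examples of constraints

We use three instances of (FEAS).

**(a) Squared loss.** Let $\ell(t,y)=\|t-y\|^2$. Take
$$K=\mathbb R^d,\qquad a_i=h_i,\qquad S(u,a)=\|u-a\|^2,\qquad b=\varepsilon .$$

**(b) Power losses.** Let $p>1$ and $q=p/(p-1)$. Suppose that $\ell^{1/p}$ is convex in $t$, as holds for $\|t-y\|^p$ in any norm. Take
$$K=[0,\infty),\qquad a_i=\ell(h_i,f)^{1/p},\qquad S(u,a)=pu^p-pq\,u^{p-1}a+q^pa^p,\qquad b=q^p\varepsilon .$$

**(c) Bounded convex losses.** Suppose that $\ell(h_i,f)\le1$ for all $i$, and that $\varepsilon\le1$. Set $p=1$ and take
$$K=[0,1],\qquad a_i=\ell(h_i,f),\qquad S(u,a)=u+a\log(1/u),\qquad b=\varepsilon(1+\log(1/\varepsilon)).$$

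**Lemma 2 (Feasibility).** *Let Assumption 1 hold. In each example, $S$ is mean-consistent and (FEAS) is feasible. In (b) and (c), $S(u,a)\ge u^p$ for all $u,a\in K$.*

The proof is in Appendix A.2. In (b) and (c), the reference functions are the errors of the source predictors. They enter only the analysis.

## 4 Dual training algorithm

Section 4.1 presents the algorithm, Section 4.2 analyzes it, and Section 4.3 implements it from samples.

### 4.1 Monotone dual ascent

The algorithm monitors one function $F_i(z)$ for each source. It uses a *test at threshold $B$*, which either returns an index $i$ with $F_i(z)\ge B$ or certifies that $\max_iF_i(z)\le(1+\gamma)B$. The overlap between the two outcomes leaves room for estimation error.

> **Algorithm 1: Multiple-source adaptation via dual training**
>
> 1. **Input:** functions $F_1,\dots,F_k$, threshold $B$, stepsize $\gamma\in(0,1]$.
> 2. **Initialize:** $z=(1,\dots,1)$.
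> 3. While the test returns an index $i$, set $z_i\leftarrow(1+\gamma)z_i$.
> 4. **Output:** the last rule $h_z$.

**Lemma 3 (Finite termination).** *Let (FEAS) be feasible. Suppose that every update $z\to z'$ of a coordinate $i$ satisfies $C_i(a_{z'})\ge(1+\gamma)b$. Then the number of updates is at most*
$$N:=\frac{2k}{\gamma}\log\frac2\gamma .$$

The proof is in Appendix A.3. It requires neither strong concavity of the dual function nor linear independence of the constraints.

### 4.2 Optimality analysis

For the squared loss, it suffices to monitor the disagreement between the rule and each source predictor.

**Theorem 1 (Adaptation without labels).** *Suppose that some function $u$ satisfies $\|u-h_i\|_i^2\le b$ for all $i$. Run Algorithm 1 with $F_i(z)=\|h_z-h_i\|_i^2$ and $B=(1+\gamma)^3b$. It stops within $N$ updates, and $\|h_z-h_i\|_i\le(1+\gamma)^2\sqrt b$ for all $i$.*

*In particular, under Assumption 1 for the squared loss, the choice $b=\varepsilon$ gives*
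$$\max_i\|h_z-f\|_i^2\le4(1+\gamma)^4\,\varepsilon\qquad\text{for every consistent target } f.$$

The proof is in Appendix A.4. For comparison, [2] proves the existence of a rule with loss $3\varepsilon+\delta$ for all consistent targets when the loss obeys the triangle inequality. Applied to the root of the squared loss, that argument gives the constant $9$. The next theorem shows that the correct constant is $4$.

**Theorem 2 (Optimality of the constant).** *For every $k\ge2$ there are $\varepsilon>0$, sources $D_i$ and predictors $h_i$ with the following property. For every possibly random function $h$, some consistent target $f$ and some source $i$ satisfy*
$$\mathbb E\,\|h-f\|_i^2\ge4\varepsilon\,\frac{k-1}{k+7}.$$

The proof is in Appendix A.5. Thus, without labels, no form of predictor and no amount of computation improves the worst-case constant of Algorithm 1.

Theorem 1 also covers sources with different targets.

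**Corollary 1.** *Suppose that $\|h_i-f_i\|_i^2\le\varepsilon$ for all $i$, and that some function $u$ has $\|u-f_i\|_i\le\rho$ for all $i$. With $b=(\rho+\sqrt\varepsilon)^2$, the output in Theorem 1 satisfies*
$$\max_i\|h_z-f_i\|_i\le(1+\gamma)^2(\rho+2\sqrt\varepsilon).$$

This follows by applying the triangle inequality to $u-h_i$ and then to $h_z-f_i$. As $\varepsilon$ and $\gamma$ tend to zero, the rule matches the best worst-source error of any predictor. Unlike the guarantee in [4], this requires no bound on a Rényi divergence between label distributions.

For other losses, we monitor the losses themselves.

**Theorem 3 (General losses).** *Let Assumption 1 hold in example (b) or (c). Run Algorithm 1 with $F_i(z)=L_i(h_z)$ and $B=(1+\gamma)^{p+1}b$. It stops within $N$ updates, and*
$$\max_iL_i(h_z)\le\begin{cases}(1+\gamma)^{p+2}\left(\dfrac p{p-1}\right)^p\varepsilon&\text{in (b)},\\[3mm](1+\gamma)^3\,\varepsilon\,(1+\log(1/\varepsilon))&\text{in (c)}.\end{cases}$$

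**Theorem 4 (Sharp thresholds for dual training).** *Let $p>1$ and $C<(p/(p-1))^p$. For every sufficiently large integer $n$, there is an instance with loss $|t-y|^p$ on which Algorithm 1, with $F_i(z)=L_i(h_z)$, $\gamma=1/n$ and $B=C\varepsilon$, has an infinite run. The same holds for the absolute loss with predictions in $[0,1]$ and $B=C\varepsilon(1+\log(1/\varepsilon))$, for every $C<1$.*

The proofs are in Appendices A.6 and A.7. For power losses, the threshold above which dual training always terminates is therefore the constant of Hardy's inequality.

### 4.3 Practical dual training algorithm

Suppose that each $F_i(z)$ is the mean under $D_i$ of a function with values in $[0,1]$. This holds in Theorem 1 if $\|h_i-h_j\|\le1$ pointwise, and in Theorem 3 if $\ell(h_i,f)\le1$.

At each test, draw $m$ fresh samples from every source. Return an index whose empirical mean is at least $(1+\gamma/2)B$, and stop if there is none. By the multiplicative Chernoff bounds, a source with $F_i<B$ or $F_i>(1+\gamma)B$ falls on the wrong side with probability at most $e^{-m\gamma^2B/16}$. Hence
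$$m=\left\lceil\frac{16}{\gamma^2B}\log\frac{k(N+1)}{\zeta}\right\rceil$$
makes all tests valid with probability at least $1-\zeta$. The algorithm only evaluates predictors and density ratios at the samples. The number of evaluations is polynomial in $k$, $1/\gamma$, $1/\varepsilon$ and $\log(1/\zeta)$, and does not depend on $\mathcal X$.

## 5 Computational hardness

We now turn to the original guarantee of [2]. Let $\ell$ be the squared, absolute or binary cross-entropy loss.

**Problem MSA$(\ell)$.** The input lists a finite set $\mathcal X$, rational distributions $D_i$, rational predictors $h_i:\mathcal X\to[0,1]$, a target $f:\mathcal X\to\{0,1\}$ with $\ell(h_i,f)\le1$, and a rational $\delta\in(0,1)$. The task is to find $(z,\eta)$ such that
$$\max_iL_i(h_z^\eta)\le\varepsilon+\delta,\qquad\text{where }\varepsilon:=\max_iL_i(h_i).$$

We reduce from polymatrix games with $n$ players on a graph of degree at most three. Each player has two actions. Each ordered edge has a payoff matrix $A^{vu}\in[0,1]^{2\times2}$. Against a mixed profile $y$, the payoff of player $v$ for action $\alpha$ and the regret of $v$ are
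$$\pi_v(\alpha):=\sum_{u\sim v}\sum_\beta A^{vu}_{\alpha\beta}\,y_u(\beta),\qquad \mathrm{reg}_v:=\max_\alpha\pi_v(\alpha)-\sum_\alpha y_v(\alpha)\pi_v(\alpha).$$
Rubinstein [15] proved that, for some constant $c_0>0$, finding $y$ with $\max_v\mathrm{reg}_v\le c_0$ is PPAD-hard.

**Lemma 4 (From games to adaptation).** *Given such a game with $n\ge4$ and a rational $\theta\in(0,1/2]$, one can construct in polynomial time an instance of MSA$(\ell)$ with $k=2n$ and $\delta=\theta^4/25$. Every solution yields, in polynomial time, a profile with $\sum_v\mathrm{reg}_v\le1008\,\theta n$.*

**Theorem 5 (Complexity of adaptation).** *For each of the three losses, MSA$(\ell)$ is PPAD-complete. It remains PPAD-hard when $\delta\ge ck^{-4}$, for a constant $c>0$.*

The proofs are in Appendices A.8 and A.9. Unless all of PPAD is solvable in polynomial time, no polynomial-time method attains the guarantee of [2] on all instances, even when the densities and the target are known exactly.

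The PCP-for-PPAD conjecture [16] implies that these games remain PPAD-hard when only the *average* regret must be below a small constant. Under that hypothesis, Lemma 4 applies with constant $\theta$. Then MSA$(\ell)$ is hard for a constant $\delta$, and since $\varepsilon\le1$, so is reaching loss $(1+\delta)\varepsilon$.

## 6 Conclusion

Finding the distribution-weighted rule of [2] is PPAD-complete. Treating its weights as dual variables nevertheless gives polynomial-time guarantees that do not depend on the number of sources. For the squared loss without labels, the optimal constant is $4$, and dual training attains it.

Two questions remain. We do not determine the best polynomial-time constant between $1$ and $4$ when labels are available. We also do not know whether a different algorithm can remove the logarithm for general convex losses.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

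We have
$$\mathcal L(u,z)=\int D_z\sum_i\frac{z_iD_i}{D_z}\,S(u,a_i)\;-\;b\|z\|_1 .$$
By mean-consistency, $a_z(x)$ minimizes the integrand at every $x$. Since $S\ge0$, we have $g(z)\ge-b\|z\|_1$. Evaluating $\mathcal L$ at a feasible $u$ gives $g(z)\le0$. In particular, every $C_i(a_z)$ is finite. Finally,
$$g(z')=\mathcal L(a_{z'},z)+(z_i'-z_i)(C_i(a_{z'})-b),$$
and $\mathcal L(a_{z'},z)\ge g(z)$. ∎

### A.2 Proof of Lemma 2

In (a), the mean minimizes the weighted squared distance, and $u=f$ is feasible. For the other cases, let $\bar a=\sum_iw_ia_i$.

In (b), the derivative of $\sum_iw_iS(u,a_i)$ at $u>0$ is $p^2u^{p-2}(u-\bar a)$. The function is continuous at $0$, so it is minimized at $\bar a$. Young's inequality gives
$$S(u,a)-u^p=(p-1)u^p+(qa)^p-p\,u^{p-1}(qa)\ge0 .$$
The function $u\equiv0$ is feasible, because $C_i(0)=q^pL_i(h_i)\le b$.

In (c), the function $u+\bar a\log(1/u)$ is minimized over $[0,1]$ at $u=\bar a$. Also $S(u,a)\ge u$, because $u\le1$. The function $u\equiv\varepsilon$ is feasible, because $C_i(\varepsilon)=\varepsilon+L_i(h_i)\log(1/\varepsilon)\le b$. ∎

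### A.3 Proof of Lemma 3

Let $z$ be the iterate after $T$ updates. By Lemma 1, each update increases $g$ by at least $\gamma b$ times the increase in $\|z\|_1$. Initially $g\ge-bk$. Therefore
$$0\ge g(z)\ge-bk+\gamma b\,(\|z\|_1-k),$$
which gives $\|z\|_1\le k(1+1/\gamma)\le2k/\gamma$.

Since $\prod_iz_i=(1+\gamma)^T$, the arithmetic-geometric mean inequality gives $(1+\gamma)^{T/k}\le2/\gamma$. Using $\log(1+\gamma)\ge\gamma/2$, we obtain $T\le N$. ∎

### A.4 Proof of Theorem 1

Use $S$ and $a_i$ from example (a), with the given level $b$. Then (FEAS) is feasible and $F_i(z)=C_i(a_z)$. In the expression
$$h_z-h_i=\frac{\sum_{j\ne i}z_jD_j\,(h_j-h_i)}{D_z},$$
an update of coordinate $i$ leaves the numerator unchanged and multiplies the denominator by at most $1+\gamma$. Hence
$$C_i(a_{z'})\ge(1+\gamma)^{-2}F_i(z)\ge(1+\gamma)b .$$
Lemma 3 applies. At termination, $F_i(z)\le(1+\gamma)^4b$ for all $i$.

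If $b=\varepsilon$ and $f$ is consistent, then
$$\|h_z-f\|_i\le\|h_z-h_i\|_i+\|h_i-f\|_i\le2(1+\gamma)^2\sqrt\varepsilon .$$
The algorithm does not use $f$, so this holds for all consistent targets simultaneously. ∎

### A.5 Proof of Theorem 2

Let $\mathcal X$ be the set of unordered pairs from $\{1,\dots,k\}$. Let $D_i$ be uniform on the $k-1$ pairs containing $i$. For $i<j$, set $h_i(\{i,j\})=1$ and $h_j(\{i,j\})=-1$. Each $h_i$ is zero outside the support of $D_i$.

Put $\varepsilon=(k+7)/(k-1)$ and $f_i=2h_i$. Then $\|f_i-h_i\|_i^2=1$, and for $j\ne i$,
$$\|f_i-h_j\|_j^2=\frac{9+(k-2)}{k-1}=\varepsilon .$$
Thus every $f_i$ is consistent. For any function $h$,
$$\sum_i\|h-f_i\|_i^2=\frac1{k-1}\sum_{x\in\mathcal X}\big[(h(x)-2)^2+(h(x)+2)^2\big]\ge4k .$$
Taking expectations, some $i$ has $\mathbb E\|h-f_i\|_i^2\ge4=4\varepsilon(k-1)/(k+7)$. ∎

### A.6 Proof of Theorem 3

Convexity of $\ell^{1/p}$ gives $\ell(h_z,f)\le a_z^p$ pointwise. An update does not decrease the numerator of $a_z$, and it multiplies the denominator by at most $1+\gamma$. Thus $a_{z'}\ge a_z/(1+\gamma)$. By Lemma 2, the updated coordinate satisfies
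$$C_i(a_{z'})\ge\int a_{z'}^p\,D_i\ge(1+\gamma)^{-p}L_i(h_z)\ge(1+\gamma)b .$$
Lemma 3 applies, and the final test certifies $\max_iL_i(h_z)\le(1+\gamma)^{p+2}b$. ∎

### A.7 Proof of Theorem 4

Fix $p\ge1$, an integer $m\ge1$, and numbers $c_0,\dots,c_m\in[0,1]$. Let $r=1+1/n$, and choose $T>m$ with $mr^{m-T}\le1$.

**The instance.** Let $\mathcal X=\mathbb Z_T$ and $f=0$. For $s\in\mathbb Z_T$, let $D_s$ be uniform on $\{s,s-1,\dots,s-m\}$. Set $h_s(s-j)=c_j$ for $0\le j\le m$, and $h_s=0$ elsewhere. Each source has loss
$$\varepsilon=\frac1{m+1}\sum_{j=0}^mc_j^p .$$
For $s=0,\dots,T-1$, include a group of $n^Tr^s$ identical copies of source $s$. This number is an integer. The rule depends only on the total weight of each group. In units of $n^T$, group $s$ initially has weight $r^s$.

**The run.** In phase $t=T,T+1,\dots$, update every copy in group $t\bmod T$ exactly $T$ times. This raises the weight of the group from $r^{t-T}$ to $r^t$. We show that the test may return each of these indices.

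During phase $t$, consider a point $t-j$ with $1\le j\le m$. The groups supported there are $t-j+l$ for $0\le l\le m$, and they predict $c_l$. Their weights satisfy the following bounds:

- for $l<j$, the weight lies in $[r^{t-m},r^t]$;
- for $l=j$, the weight is at most $r^t$;
- for $l>j$, the weight is at most $r^{t+m-T}$.

The total weight is at most $(j+2)r^t$. Throughout the phase, therefore,
$$L_t(h_z)\ge\frac{r^{-mp}}{m+1}\sum_{j=1}^m\left(\frac{c_0+\dots+c_{j-1}}{j+2}\right)^p. \tag{2}$$

For $p>1$, take $c_l=(l+1)^{-1/p}$. Then $c_0+\dots+c_{j-1}\sim q\,j^{1-1/p}$. As $m\to\infty$, the sum in (2) is $(q^p+o(1))\log m$, while $\sum_jc_j^p=(1+o(1))\log m$.

For $p=1$, take $c_0=1$ and all other $c_l=0$. Then $\varepsilon=1/(m+1)$, and the sum in (2) is $(1+o(1))\log m$.

In both cases, first choose $m$ large. For all sufficiently large $n$, the factor $r^{-mp}$ is close enough to one that (2) exceeds $(1+\gamma)B$. Every prescribed update is then valid, and the run is infinite. ∎

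### A.8 Proof of Lemma 4

**The instance.** Set $f=0$. Let $t_0=1/2$ for the squared loss and $t_0=0$ for the other two losses, and put $\ell_0=\ell(t_0,0)$. In all three cases,
$$s\le\ell(t_0+s,0)-\ell_0\le s+s^2\qquad\text{for }0\le s\le1/2. \tag{3}$$
There is one source $i=(v,\alpha)$ for each player and action. We specify masses $d_i(x)$ and offsets $s_i(x)$, and set
$$D_i=d_i/25,\qquad h_i=t_0+\theta^2s_i .$$
There are three kinds of points.

1. *Pair points.* For each ordered pair $u\ne v$ there is a point $(u,v)$. Both sources of $u$ have mass $1/n$ and offset $1$. Both sources of $v$ have mass $2/n$ and offset $0$.
2. *Edge points.* For each ordered edge $(u,v)$ and action $\beta$ there is a point $(u,v,\beta)$. Both sources of $u$ have mass $1$. Source $(u,\beta)$ has offset $1$, and the other source of $u$ has offset $0$. Source $(v,\alpha)$ has mass $1+\theta A^{vu}_{\alpha\beta}$ and offset $0$.
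3. *Private points.* So far, each source has $\sum_xd_i\le21$ and $\sum_xd_is_i\le4$. Give it one private point, with an offset in $[0,1]$, so that $\sum_xd_i=25$ and $\sum_xd_is_i=4$.

All other masses are zero. Wherever $d_i(x)=0$, set $s_i(x)=2$. All predictions lie in $[t_0,t_0+1/2]$ and have loss at most $1$. By (3),
$$\varepsilon\le\ell_0+\tfrac4{25}(\theta^2+\theta^4).$$

**Step 1: removing the smoothing.** Let $(z,\eta)$ be a solution, and write $h_z^\eta=t_0+\theta^2s^\eta$. The lower bound in (3) and $\delta=\theta^4/25$ give
$$\sum_xd_i(x)s^\eta(x)\le4+5\theta^2\qquad\text{for all } i.$$
Where $D_z>0$, let $s_z=\sum_iz_id_is_i/\sum_iz_id_i$, which is at most $1$. There, $s^\eta$ is a convex combination of $s_z$ and the plain average of the $k$ offsets. Where $D_z=0$, it equals that average.

At most four sources have positive mass at any point, so the plain average is at least $2(k-4)/k\ge1$. Hence $s^\eta\ge s_z$ where $D_z>0$, and $s^\eta\ge1$ elsewhere.

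Add $\xi>0$ to every coordinate of $z$. Where $D_z>0$, this changes $s_z$ by at most $\xi\sum_id_i/\sum_iz_id_i$. We can compute a rational $\xi$ that makes this at most $\theta^2/25$ at all such points. At the remaining points, the new $s_z$ is at most $1$. We thus obtain a positive vector, still denoted $z$, with
$$E_i:=\sum_xd_i(x)\,(s_z(x)-s_i(x))\le6\theta^2\qquad\text{for all }i. \tag{4}$$
Let $m_v=\sum_\alpha z_{v,\alpha}$, and rescale $z$ so that $\min_vm_v=1$. The output profile is $y_v(\alpha)=z_{v,\alpha}/m_v$.

**Step 2: computing $E_i$.** Define
$$Q_{uv\beta}:=m_u+m_v+\theta\sum_\alpha z_{v,\alpha}A^{vu}_{\alpha\beta}\ \in\ [\,m_u+m_v,\ (1+\theta)(m_u+m_v)\,].$$
Private points contribute zero to $E_i$. Collecting the other points gives
$$E_{v,\alpha}=\frac1n\sum_{u}\psi(m_u/m_v)+\sum_{u\sim v}J_{vu}(\alpha), \tag{5}$$
where
$$\psi(r)=\frac{2r}{r+2}-\frac{2r}{2r+1}=\frac{2r(r-1)}{(r+2)(2r+1)},$$
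$$J_{vu}(\alpha)=\sum_\beta\frac{(1+\theta A^{vu}_{\alpha\beta})\,z_{u,\beta}}{Q_{uv\beta}}+\sum_\beta\frac{z_{v,\beta}}{Q_{vu\beta}}-1 .$$
The bounds on $Q$ imply $|J_{vu}(\alpha)|\le\theta$. For $r\ge1$, we have $\psi(r)\ge\min(r-1,1)/6$.

**Step 3: most players have nearly equal weight.** Put $\kappa_u=\min(m_u-1,1)$. Apply (4) and (5) to a player with $m_v=1$. This gives $\frac1{6n}\sum_u\kappa_u\le6\theta^2+3\theta\le6\theta$, so
$$\sum_u\kappa_u\le36\,\theta n. \tag{6}$$
Call $u$ *heavy* if $m_u>2$, and *light* otherwise. There are at most $36\theta n$ heavy players. At most $108\theta n$ edges join a light player to a heavy one.

**Step 4: the constraints are nearly tight on average.** At each point $x$, the definition of $s_z$ gives
$$\sum_iz_id_i(x)\,(s_z(x)-s_i(x))=0.$$
Sum $z_iE_i$ over the sources of light players. Points involving only light players contribute zero. The two pair points of a light $v$ and a heavy $u$ contribute $m_v\psi(m_u/m_v)/n\ge0$. If $u\sim v$, their edge points contribute $\sum_\alpha z_{v,\alpha}J_{vu}(\alpha)\ge-2\theta$. The sum is therefore at least $-216\theta^2n$.

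Using (4) and $1\le m_v\le2$ for light players, we obtain
$$\sum_{v\text{ light}}\Big[\max_\alpha E_{v,\alpha}-\sum_\alpha y_v(\alpha)E_{v,\alpha}\Big]\le\sum_{v\text{ light}}\sum_\alpha z_{v,\alpha}\,(6\theta^2-E_{v,\alpha})\le228\,\theta^2n. \tag{7}$$

**Step 5: bounding the regret.** The part of (5) that depends on $\alpha$ is $\frac\theta2\tilde\pi_v(\alpha)$, where
$$\tilde\pi_v(\alpha)=\sum_{u\sim v}\sum_\beta A^{vu}_{\alpha\beta}\,y_u(\beta)\,\frac{2m_u}{Q_{uv\beta}} .$$
By (7), the light players have total regret at most $456\theta n$ with respect to $\tilde\pi$. Moreover,
$$\Big|\frac{2m_u}{Q_{uv\beta}}-1\Big|\le\frac{|m_u-m_v|}{m_u+m_v}+2\theta\le\kappa_u+\kappa_v+2\theta .$$
Since degrees are at most three, (6) gives
$$\sum_v\max_\alpha|\tilde\pi_v(\alpha)-\pi_v(\alpha)|\le222\,\theta n.$$
Replacing $\tilde\pi$ by $\pi$ adds at most twice this amount to the total regret. Each heavy player has regret at most $3$. Altogether,
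$$\sum_v\mathrm{reg}_v\le(456+444+108)\,\theta n=1008\,\theta n. \qquad ∎$$

### A.9 Proof of Theorem 5

**Hardness.** We may assume that $c_0\le1$ is rational and, by adding isolated players, that $n\geq4$. Apply Lemma 4 with $\theta=c_0/(1008n)$. Regrets are nonnegative, so every solution gives $\max_v\mathrm{reg}_v\le c_0$. Here $\delta=\theta^4/25$ is a constant multiple of $k^{-4}$.

**Membership.** We use the following result from [17]. If a self-map $G$ of the simplex is computable in polynomial time and has a Lipschitz constant of polynomial bit length, then finding $w$ with $\|G(w)-w\|_2\le\nu$ is in PPAD.

Let $\lambda=\delta/4$. For $w$ in the simplex, set
$$z(w)=(1-\lambda)w+\frac\lambda k\mathbf 1,\qquad F(w)=\big(L_i(h_{z(w)})\big)_{i}\in[0,1]^k,\qquad G(w)=\Pi(w+F(w)),$$
where $\Pi$ is the Euclidean projection onto the simplex. We have
$$\Big|\frac{\partial h_z}{\partial z_j}\Big|=\frac{D_j\,|h_j-h_z|}{D_z}\le\frac1{z_j}\le\frac k\lambda .$$
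Each of the three losses is $3$-Lipschitz on the predictions in $[0,1]$ whose loss is at most $1$. Hence $G$ has a Lipschitz constant polynomial in $k/\delta$.

Suppose that $w'=G(w)$ satisfies $\|w'-w\|_2\le\nu:=\delta/(12k)$. For each basis vector $e_i$, the projection inequality gives $\langle w+F(w)-w',\,e_i-w'\rangle\le0$. Therefore
$$F_i(w)\le\langle F(w),w\rangle+(\sqrt2+\sqrt k)\,\nu\le\langle F(w),z(w)\rangle+\lambda+\frac\delta4\le\varepsilon+\frac\delta2,$$
where the last step is (1). So $(z(w),0)$ is a solution.

For the cross-entropy, replace the logarithm in $F$ by its Taylor polynomial at $1$ of degree $O(\log(2/\delta))$, with error at most $\delta/4$ on $[1/e,1]$. This makes $G$ rational-valued and adds at most $\delta/2$ to the bound. ∎
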